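# A Nearly Quadratic-Time Approximation Scheme for the One-Dimensional Bin-Packing Problem

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

We give fast randomized algorithms for packing $n$ pieces of integer size into bins of integer capacity $C$. Time is the expected number of arithmetic operations. The bounds on the number of bins hold on every run. The main results are the following.

A packing into $OPT+O(\log OPT)$ bins can be found in time $O(n\log n+OPT^2\,\mathrm{polylog}(nC))$. For $0<\varepsilon\le 1/2$, a packing into $(1+\varepsilon)OPT+O(\log(1/\varepsilon))$ bins can be found in time $O(n\log n+\varepsilon^{-2}\,\mathrm{polylog}(C/\varepsilon))$.

The logarithmic error equals the best published one, that of Hoberg and Rothvoss. What is new is the speed. The fastest published scheme known to us takes time $O(\varepsilon^{-5}\log^4(1/\varepsilon)+n\log(1/\varepsilon))$, independently of $C$, and has additive error $O(\log^2(1/\varepsilon))$. Our algorithms solve no knapsack problems. They use a linear program whose variables merge two objects into one, and they solve it by multiplicative weights, revising each price at a rate that depends on how often it is used.

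## 2. Introduction

An instance $I$ of bin packing consists of a positive integer $C$ and $n$ pieces with sizes in $\{1,\dots,C\}$. Rational sizes are put in this form by clearing denominators. The pieces are to be placed in as few bins of capacity $C$ as possible. We write $OPT(I)$ for the least possible number of bins and $A(I)$ for the number used by algorithm $A$.

Fernandez de la Vega and Lueker [9] gave the first asymptotic approximation scheme. Karmarkar and Karp [13] obtained $A(I)\le OPT(I)+O(\log^2 OPT(I))$ by rounding the configuration linear program of Gilmore and Gomory [10]. Their time bound contains the eighth power of the total size of the pieces.

Later work has followed two lines. The first reduces the error. Rothvoss [17] reached $O(\log OPT\log\log OPT)$, and Hoberg and Rothvoss [11] reached $O(\log OPT)$, both in randomized polynomial time. Constant additive error is now known to be NP-hard [15], and so is error $o(\log^* OPT)$ [6].

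The second line reduces the time needed for $(1+\varepsilon)OPT$ bins plus an additive term. Plotkin, Shmoys and Tardos [16] brought the dependence on $\varepsilon$ down to about $\varepsilon^{-6}$. The best published bound we know is that of Jansen and Kraft [12]: additive term $O(\log^2(1/\varepsilon))$ in time $O(\varepsilon^{-5}\log^4(1/\varepsilon)+n\log(1/\varepsilon))$. Their scheme solves about $\varepsilon^{-3}$ knapsack problems, each in time about $\varepsilon^{-2}$. The recent subquadratic algorithms for min-plus convolution [1] bear on the cost of one such call, but not on the number of calls.

This paper attains the error of the first line in total time comparable to a single knapsack call of the Jansen–Kraft scheme. We use the one-cut relaxation of Dyckhoff [7], read as a system of merges. Every column of it has at most three terms. This makes possible a fast search for the cheapest column, which is our main new technique. It also makes possible a simple rounding method, which follows Bohus [3] and the connection with three permutations found by Eisenbrand, Pálvölgyi and Rothvoss [8]. Combining pieces into larger objects is central to [11, 12, 17], and Doron-Arad [6] reduces general bin packing to three pieces per bin. Other borrowed ideas are credited where they are used.

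Let $SIZE(I)$ be the sum of the sizes divided by $C$, and let $LIN(I)$ be the value of the configuration linear program. Logarithms are to base 2, $\mathrm{polylog}(x)$ means $(\log x)^{O(1)}$, and $O(\log x)$ is read as $O(1)$ for $x\le2$. Arithmetic operations, comparisons, integer parts and uniform random draws have unit cost. We prove three results.

(1) There is a randomized algorithm with $A(I)\le LIN(I)+O(\log OPT(I))$ and expected time $O(n\log n+OPT(I)^2\,\mathrm{polylog}(nC))$.

(2) For fixed $0<\alpha<1$ there is a randomized algorithm with $A(I)\le LIN(I)+O(OPT(I)^\alpha)$ and expected time $O(n\log n+OPT(I)^{2-2\alpha}\,\mathrm{polylog}(nC))$. In particular, error $O(\sqrt{OPT(I)})$ is attained in time $n\,\mathrm{polylog}(nC)$.

(3) For $0<\varepsilon\le1/2$ there is a randomized algorithm with $A(I)\le(1+\varepsilon)LIN(I)+O(\log(1/\varepsilon))$ and expected time $O(n\log n+\varepsilon^{-2}\,\mathrm{polylog}(C/\varepsilon))$.

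Result (1) improves the main theorem of [13] in both error and time. It does not lower the order of the error below that of [11]. Also, our operation counts depend on $\log C$, while those of [12] do not. The exponent of $1/\varepsilon$ drops from 5 to $2+o(1)$ whenever $\log C=\varepsilon^{-o(1)}$. For result (1) this covers all capacities polynomial or quasi-polynomial in $OPT(I)$.

## 3. Fractional Merging

A *configuration* is a multiset of piece sizes with sum at most $C$. The number $LIN(I)$ is the least total weight of a nonnegative combination of configurations that covers each size at least as often as it occurs in $I$. We have
$$SIZE(I)\le LIN(I)\le OPT(I),\qquad LIN(I)\le 2\,SIZE(I).$$
The last inequality follows by using, for each size $s$, the configuration with $\lfloor C/s\rfloor\ge C/(2s)$ copies of $s$.

Fix $\varepsilon=2^{-\lambda}$ with $\lambda\ge3$ an integer. Let $g$ be the least of $1,2,4,\dots$ with $g\ge\varepsilon C$. A piece is *large* if its size is at least $g$, and *small* otherwise. Small pieces have size below $2\varepsilon C$. Let $J$ be the instance formed by the large pieces.

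Our vectors are indexed by the *locations* $\Omega=\{0\}\cup\{g,g+1,\dots,C\}$ and vanish at all other integers. A positive location counts objects of that size, and location 0 counts bins. Let $e_s$ be the unit vector at $s$. For an interval $K$ of integers put $y(K)=\sum_{s\in K}y_s$, and define the norm
$$\mathrm{disc}(y)=\max_K|y(K)|.$$

An *operation* is a pair $o=(a,b)\in\Omega^2$ with $a+b\le C$. There are two kinds.

- If $a,b>0$, it is a *merge*, with vector $u_o=e_{a+b}-e_a-e_b$.
- Otherwise it is a *closing*, which uses one bin. Its vector is $u_o=e_0-e_{a+b}$ if $a+b>0$, and $u_o=e_0$ for the empty bin $(0,0)$.

Given a target number of bins $B>0$, not necessarily an integer, let $d=\sum e_s-Be_0$, where the sum runs over the pieces of $J$. A *plan* assigns multiplicities $z_o\ge0$ to the operations. Its *residual* is $d+\sum_o z_ou_o$.

**Example** Let $C=10$ and $B=3/2$, with three pieces of size 4. The plan that uses the merge $(4,4)$ and the closing $(8,0)$, each with multiplicity $3/2$, has residual zero.

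Errors at small sizes matter less than errors at large sizes, so we introduce a scaling. The *classes* are $\{0\}$ and the intervals $[2^k,2^{k+1})$. Put $\omega(0)=1$, and $\omega(s)=2^k/C$ for $s\in[2^k,2^{k+1})$. Then $\varepsilon\le\omega(s)\le s/C$ for $g\le s\le C$. Let $W$ be the diagonal matrix with entries $\omega(s)$. Put $\omega(o)=\omega(a+b)$ for a merge and $\omega(o)=1$ for a closing. Define
$$v_o=\frac{Wu_o}{\omega(o)}=c_1e_a+c_2e_b+c_3e_{a+b}.$$
We call these summands the three *terms* of $o$, located at $a$, $b$ and $a+b$. For a closing we take $c_3=0$, and for $(0,0)$ also $c_2=0$. The coefficients lie in $[-1,1]$ and depend only on the classes of $a$, $b$ and $a+b$.

Let $P$ be the convex hull of 0 and all the vectors $v_o$. Put
$$M=(\lambda+1)B,\qquad p=Wd/M.$$
If $B\ge SIZE(J)$, then $\sum_s|p_s|\le(SIZE(J)+B)/M\le1$.

**Lemma 1** If $B\ge LIN(J)$, then $-p\in P$.

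**Proof** Take an optimal fractional packing of $J$. By moving weight from configurations to subconfigurations, we may assume that each size is covered exactly. By adding weight to the empty configuration, we may assume that the total weight is $B$.

A configuration has at most $2^\lambda$ pieces. Merge them along a binary tree of depth at most $\lambda$, and close the resulting object. The merges at one depth involve disjoint sets of pieces, so their values $\omega(o)$ sum to at most 1. Hence the values $\omega(o)$ of all these operations sum to at most $\lambda+1$.

Give the operations the weight of their configuration. This yields a plan $z$ with residual zero and $\sum z_o\omega(o)\le M$. Therefore $-p=\sum_o(z_o\omega(o)/M)\,v_o\in P$. ∎

**Lemma 2** Let $z$ be an integral plan with residual $r=r'+r''$, where $\mathrm{disc}(Wr')\le E'$ and $\mathrm{disc}(r'')\le E''$. Then $J$ can be packed into at most
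$$B+(4\lambda+9)E'+3E''+1$$
bins in time $O(k\log k)$, where $k=n+B+E'/\varepsilon+E''$.

**Proof** For $1\le\theta\le C$, split $[\theta,C]$ into its intersections with the classes. Since $\omega$ doubles from one class to the next,
$$|r([\theta,C])|\le D(\theta):=\frac{2E'}{\omega(\max(\theta,g))}+E''.$$
The function $D$ is nonincreasing. The values $1/\omega(\max(\theta,g))$ sum to at most $C$ over $\theta<g$. They also sum to at most $C$ over each of the at most $\lambda+1$ classes meeting $[g,C]$. Thus
$$\sum_{\theta=1}^C D(\theta)\le C\,\bigl(2(\lambda+2)E'+E''\bigr).$$

Make $z_o$ copies of each operation $o$. The *objects* are the pieces of $J$ and, for each merge $(a,b)$, an output of nominal size $a+b$. Each positive entry of an operation $(a,b)$ is a *slot* of that size. The number of objects of size at least $\theta$ exceeds the number of slots of size at least $\theta$ by exactly $r([\theta,C])$.

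Scan objects and slots in decreasing order of size, with slots first in case of ties. Put each object into a free slot already scanned, if there is one. Suppose some object of size at least $\theta$ is left over, and let the last such object have size $\theta'$. When it is scanned, all slots of size at least $\theta'$ are occupied. So at most $r([\theta',C])\le D(\theta)$ objects of size at least $\theta$ are left over. The total nominal size of the leftover objects is therefore at most $\sum_\theta D(\theta)$.

An object in a slot of a merge is strictly smaller than the output of that merge. Hence the assignment is a forest. By induction, the pieces contained in an object have total size at most its nominal size.

Use one bin for each of the $B+r_0\le B+E'+E''$ closings. Pack the leftover objects by Next Fit, which takes at most $2\sum_\theta D(\theta)/C+1$ bins. Adding the two counts gives the stated bound.

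Each merge, and each nonempty closing, lowers the sum of the residual over positive locations by one. So there are at most $n+D(1)=O(k)$ merges. There are $O(k)$ closings, and the time is dominated by sorting. ∎

The linear program is solved by the following subroutine. We write $|p|$ for the vector with entries $|p_s|$.

**Theorem 1** Let $0<\delta\le1/2$, and let $p$ be a vector on $\Omega$ with $\sum|p_s|\le1$. Suppose that $p(K)$ and $|p|(K)$ can be computed in time $O(\log C)$ for any interval $K$. There is a deterministic algorithm, running in time $\delta^{-2}\,\mathrm{polylog}(C/\delta)$, which does one of the following.

- It reports, correctly, that $-p\notin P$.
- It returns a power of two $T=O(\delta^{-2}\log^4(C/\delta))$ and a list $\mathcal L$ of at most $T$ operations with
$$\mathrm{disc}\Bigl(p+\frac1T\sum_{o\in\mathcal L}v_o\Bigr)\le\delta.$$

Theorem 1 is proved in Section 6.

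## 4. Elimination, Thinning and Rounding

Three further techniques lead from the list $\mathcal L$ to a packing.

### Elimination of Small Pieces

The following device is from [9].

**Lemma 3** A packing of $J$ into $k$ bins can be extended, in time $O(n+k)$, to a packing of $I$ into at most $\max\{k,\ (1+3\varepsilon)SIZE(I)+1\}$ bins.

**Proof** Go through the bins in order, adding small pieces to the current bin until one does not fit. Open new bins when the old ones run out. If a new bin is opened, every bin but the last holds more than $(1-2\varepsilon)C$. Finally, $1/(1-2\varepsilon)\le1+3\varepsilon$. ∎

### Thinning

The list $\mathcal L$ has about $\delta^{-2}$ entries. We shorten it to about $\delta^{-1}$ entries by the standard method of repeated halving.

We use the self-balancing walk of Alweiss, Liu and Sawhney [2, Theorem 1.1]. Given $t$ vectors in $\mathbb R^m$ of Euclidean norm at most 1, it finds, with probability at least $1/2$, signs for which every coordinate of the signed sum is $O(\log(mt))$ in absolute value. Its time is linear in $m$, $t$ and the number of nonzero entries.

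**Lemma 4** Let $T$ be a power of two, let $\mathcal L$ be a list of at most $T$ operations, and let $0<\delta\le1/2$. In expected time $T\,\mathrm{polylog}\,T$ one can find a power of two $N=O(\delta^{-1}\log^3(1/\delta))$ and a sublist $\mathcal L'$ of at most $N$ operations with
$$\mathrm{disc}\Bigl(\frac1N\sum_{o\in\mathcal L'}v_o-\frac1T\sum_{o\in\mathcal L}v_o\Bigr)\le\delta.$$

**Proof** Consider a list of at most $k$ operations, each with weight $1/k$. Number the at most $3k$ locations of their terms in increasing order. Represent each $v_o$ by its sums over the $O(k)$ dyadic ranges of these numbers. The resulting vectors have $O(\log k)$ nonzero entries and norm $O(\sqrt{\log k})$.

Every interval corresponds to a union of $O(\log k)$ dyadic ranges. So the walk finds signs $\sigma_o$ with $\mathrm{disc}(\sum\sigma_ov_o)=O(\log^{5/2}k)$. We check this bound, and repeat the walk until it holds.

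Keep the operations that received the less frequent sign, and give them weight $2/k$. At most $k/2$ remain. The weighted sum changes by $\pm\frac1k\sum\sigma_ov_o$.

Do this for $k=T,T/2,\dots,2N$. The total change has norm $O(N^{-1}\log^{5/2}N)$, which is at most $\delta$ for a suitable $N=O(\delta^{-1}\log^3(1/\delta))$. If $T$ is already smaller than this value, take $N=T$. ∎

### Rounding

Bohus's method repeatedly computes a basic solution of a linear system. We replace this by a strongly convex minimization with a random center, which a gradient method solves quickly. The random center comes from Rothvoss's partial coloring algorithm [18]. We count the fractional coordinates by a divergence argument in the manner of Stein [19].

We use Nesterov's accelerated method [14, Section 2.2]. Let $\Phi$ be strongly convex with parameter $m_1$, with an $m_2$-Lipschitz gradient, and let $x^*$ minimize $\Phi$ over a box. Starting from a point $x^0$ of the box, $t$ iterations produce a point $x$ of the box with
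$$\Phi(x)-\Phi(x^*)\le\bigl(1-\sqrt{m_1/m_2}\bigr)^t\Bigl(\Phi(x^0)-\Phi(x^*)+\tfrac{m_1}2\|x^0-x^*\|^2\Bigr).$$
Each iteration needs one gradient and one projection onto the box.

**Lemma 5** Let $k\ge20$. Let each of $u_1,\dots,u_k$ be a sum of at most three terms $\pm e_s$, and let $x^0\in[0,1]^k$. In expected time $O(k^2\log^3k)$ one can find $x\in[0,1]^k$ with at most $k/2$ fractional coordinates and
$$\mathrm{disc}\Bigl(\sum_i(x_i-x_i^0)u_i\Bigr)\le68.$$

**Proof** Sort the terms by location, breaking ties arbitrarily. Cut the sequence into $q\le k/10+1$ blocks of at most 30 terms. Let $\kappa=\lceil\log k\rceil$.

Form a matrix $G$ with one row for each dyadic run of blocks. Its entry in column $i$ is the sum of the signs of the terms of $u_i$ in that run. The runs have at most $\kappa$ different lengths, and any initial sequence of blocks is a disjoint union of at most $\kappa$ runs. The matrix $G$ has rank at most $q$. Its absolute row sums are at most $3k$, and its absolute column sums are at most $3\kappa$. Hence $\|G\|^2\le9k\kappa$.

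Choose $y$ uniformly from $[-5,5]^k$ and put $\mu=36k\kappa$. Let $x^*=x^*(y)$ minimize
$$\Phi(x)=\|x-y\|^2+\mu\|G(x-x^0)\|^2$$
over $[0,1]^k$.

*The error.* Since $\Phi(x^*)\le\Phi(x^0)\le36k$, we have $\|G(x^*-x^0)\|^2\le1/\kappa$. Give each term of $u_i$ the value $x_i^*-x_i^0$ times its sign. By the Cauchy–Schwarz inequality, the values in an initial sequence of blocks sum to at most 1 in absolute value. For an initial sequence of terms the bound is therefore 31. Taking differences gives $\mathrm{disc}(\sum(x_i^*-x_i^0)u_i)\le62$.

*The fractional coordinates.* Classify $y$ according to which coordinates of $x^*(y)$ are 0, which are 1, and which belong to the set $F$ of fractional coordinates. Within one such case the optimality conditions give
$$(\mathrm{Id}+\mu G_F^{\mathsf T}G_F)\,x_F^*=y_F+\text{constant},$$
where $G_F$ consists of the columns in $F$. Each case is defined by linear inequalities in $y$, so it is a convex set. Almost every $y$ therefore lies in the interior of its case. For such $y$,
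$$\sum_i\frac{\partial x_i^*}{\partial y_i}=\mathrm{trace}\,(\mathrm{Id}+\mu G_F^{\mathsf T}G_F)^{-1}\ge|F|-q,$$
because at least $|F|-q$ eigenvalues equal 1 and the others are positive.

The map $y\mapsto x^*(y)$ is a proximal map, hence Lipschitz, and $0\le x_i^*\le1$. Integrating over $y_i\in[-5,5]$ gives $\mathbb E[\partial x_i^*/\partial y_i]\le1/10$. Thus $\mathbb E|F|\le q+k/10\le k/4$. It follows that $|F|\le k/2$ with probability at least $1/2$.

*The computation.* Here $m_1=2$ and $m_2\le2(1+9\mu k\kappa)=O(k^2\kappa^2)$, and a gradient costs $O(k\kappa)$. So $O(k\kappa\log k)$ iterations give a point within distance $1/k$ of $x^*$.

Move each coordinate that is within $1/k$ of 0 or 1 to that value, and call the result $x$. Every integral coordinate of $x^*$ is integral in $x$. Also $|x_i-x_i^*|\le2/k$ for all $i$, so the error grows by at most 6. If $x$ has more than $k/2$ fractional coordinates, repeat with a new $y$. The expected number of trials is at most 2. ∎

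**Theorem 2** Let each of $u_1,\dots,u_N$ be a sum of at most three terms $\pm e_s$, and let $z_1,\dots,z_N\ge0$. In expected time $O(N^2\log^3N)$ one can find integers $z_i'\in\{\lfloor z_i\rfloor,\lceil z_i\rceil\}$ with
$$\mathrm{disc}\Bigl(\sum_i(z_i'-z_i)u_i\Bigr)\le68\log N+57.$$

**Proof** Apply Lemma 5 to the fractional parts of the nonintegral $z_i$, and repeat while at least 20 remain. Their number is halved each time. So there are at most $\log N$ rounds, and the times form a geometric series. Round the last 19 or fewer values down, which adds at most 57 to the error. ∎

## 5. The Algorithms

The basic algorithm takes an instance $I$ and a number $\varepsilon=2^{-\lambda}$ with $\lambda\ge3$. It uses the tolerance $\delta=\varepsilon/(\lambda+1)^2$.

**ALGORITHM 1**

1. Set aside the small pieces. If there are no large pieces, go to Step 6. Otherwise sort $J$, and tabulate the prefix sums of $\omega(s)$ over its pieces.
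2. For $0\le i\le1/\varepsilon$ put $B_i=(1+i\varepsilon)SIZE(J)$. Say that $i$ *succeeds* if the subroutine of Theorem 1, run on the vector $p$ for the target $B_i$, returns a list. By bisection, find an $i$ that succeeds and such that either $i=0$ or $i-1$ fails. Let $B=B_i$, and let $\mathcal L$ be its list.
3. Thin $\mathcal L$ by Lemma 4, obtaining $N$ and $\mathcal L'$.
4. Give each entry $o$ of $\mathcal L'$ the multiplicity $M/(N\omega(o))$. Round these multiplicities by Theorem 2, applied to the vectors $u_o$.
5. Convert the integral plan into a packing of $J$ by Lemma 2.
6. Insert the small pieces by Lemma 3.

**Theorem 3** For integer sizes and capacity $C$, ALGORITHM 1 always produces a packing with
$$A(I)\le(1+14\varepsilon)LIN(I)+O(\log(1/\varepsilon)).$$
Its expected execution time is $O(n\log n+\varepsilon^{-2}\,\mathrm{polylog}(C/\varepsilon))$.

**Proof** If $J$ is empty, Lemma 3 suffices. Otherwise we argue as follows.

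(i) By Lemma 1, every $i$ with $B_i\ge LIN(J)$ succeeds. In particular $i=1/\varepsilon$ succeeds. The bisection keeps a successful upper index and a lower index that has failed or equals $-1$. It needs no monotonicity, and it ends after $O(\lambda)$ calls.

(ii) Either $B=SIZE(J)$ or $B-\varepsilon\,SIZE(J)<LIN(J)$. Hence $B\le(1+\varepsilon)LIN(I)$. Also $B\le2n$.

(iii) Let $r'$ be the residual of the plan in Step 4 before rounding. Then $Wr'=M\bigl(p+\frac1N\sum_{o\in\mathcal L'}v_o\bigr)$. By Theorem 1 and Lemma 4,
$$\mathrm{disc}(Wr')\le E':=2\delta M=\frac{2\varepsilon B}{\lambda+1}.$$

(iv) We have $\log N=O(\lambda)$. So rounding changes the residual by a vector $r''$ with $\mathrm{disc}(r'')\le E''=O(\lambda)$.

(v) By Lemma 2, the number of bins after Step 5 is at most
$$B+\frac{2(4\lambda+9)}{\lambda+1}\,\varepsilon B+O(\lambda)\le(1+11\varepsilon)B+O(\lambda)\le(1+14\varepsilon)LIN(I)+O(\lambda).$$
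By Lemma 3, the same bound holds after Step 6.

(vi) Step 1 takes time $O(n\log n)$. Its table has at most $C$ distinct sizes, so it answers the interval queries of Theorem 1 in time $O(\log C)$ for every target $B_i$. Steps 2 and 3 take expected time $\varepsilon^{-2}\,\mathrm{polylog}(C/\varepsilon)$.

(vii) Step 4 takes expected time $O(N^2\log^3N)=\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$. In Lemma 2 we have $k=O(n+\lambda)$, so Steps 5 and 6 take time $O((n+\lambda)\log(n+\lambda))$. ∎

Given any $0<\varepsilon\le1/2$, run ALGORITHM 1 with a power of two between $\varepsilon/28$ and $\varepsilon/14$. This proves result (3). Letting $\varepsilon$ depend on the instance gives the other two results.

**Theorem 4** For integer sizes and capacity $C$, there is a randomized algorithm which always achieves
$$A(I)\le LIN(I)+O(\log OPT(I))\le OPT(I)+O(\log OPT(I))$$
and runs in expected time $O(n\log n+OPT(I)^2\,\mathrm{polylog}(nC))$. For each fixed $0<\alpha<1$, error $O(OPT(I)^\alpha)$ over $LIN(I)$ is achieved in expected time $O(n\log n+OPT(I)^{2-2\alpha}\,\mathrm{polylog}(nC))$.

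**Proof** If $SIZE(I)<2$, use Next Fit. Otherwise apply result (3) with $\varepsilon=1/SIZE(I)$, so that $\varepsilon\,LIN(I)\le2$. For the second statement take $\varepsilon=\min\{1/2,\ SIZE(I)^{\alpha-1}\}$. In both cases use $SIZE(I)\le OPT(I)\le n$. ∎

## 6. A Fractional Merging Algorithm

We now prove Theorem 1. In this section $\tilde O$ hides factors $\mathrm{polylog}(C/\delta)$.

The algorithm is a multiplicative-weights method [16], with the linear update of [4]. Each dyadic interval of locations has a price, and each of $T$ steps selects a cheapest operation. Postponing updates is a familiar way to speed up such methods [5, 20]. What matters here is the following balance.

Suppose an interval receives a fraction $\varphi$ of all terms. We shall show that its price need change only about $\varphi^2T$ times, and that each change can be processed in time $\tilde O(1/\varphi)$. There are $\tilde O(1/\varphi)$ such intervals. So each order of magnitude of $\varphi$ costs $\tilde O(T)$ in all.

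### Loads and Ranks

Let $L=\lfloor\log C\rfloor+1$. A *dyadic interval* is an interval $[i2^k,(i+1)2^k)$ of integers contained in $[0,2^L)$. There are fewer than $2^{L+1}$ of them, with $L+1$ different lengths. Every subinterval of $[0,2^L)$ is a disjoint union of at most $2L$ of them.

Let $Q=2^h$ be the least power of two with $Q\ge4$ and
$$2L\,\bigl(14(L+2)+2(h+2)\bigr)\le\delta Q.$$
Then $Q=O(\delta^{-1}\log^2(C/\delta))$. Put $T=Q^2$, and for $0\le j\le h$ put
$$H_j=2^jQ,\qquad\Delta_j=T/H_j=Q/2^j.$$

The *load* of a dyadic interval $K$ is $T\,|p|(K)$ plus the number of terms located in $K$ among the operations selected so far. Disjoint intervals have total load at most $4T=4H_h$. The *rank* of $K$ is the largest $j\le h$ such that its load is at least $H_j$. The rank is $-1$ if the load is below $Q$.

One step raises a load by at most 3. Three facts follow.

(R1) Ranks never fall, and a rank rises by at most one in a step.

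(R2) An interval of rank $j\ge0$ has load at most $4H_j$, both now and after one more step.

(R3) For $j\ge0$, at most $4\Delta_j$ intervals of each length ever have rank at least $j$.

### The Subroutine

Every dyadic interval $K$ has two weights $w_K^+$ and $w_K^-$, both initially 1. The *price function* is
$$f=\sum_K(w_K^+-w_K^-)\,\mathbf 1_K,$$
and the *cost* of an operation $o$ is $f\cdot v_o$.

Let $v^t$ be the vector selected at step $t$. The current *batch* of $K$ consists of the steps since $K$ was last refreshed, or since the start. Its *value* is $\beta=\sum_t(p+v^t)(K)$, summed over those steps. To *refresh* $K$ is to multiply $w_K^+$ by $1+\eta\beta$, multiply $w_K^-$ by $1-\eta\beta$, and begin a new batch. Here $\eta=1/(14Q)$.

**ALGORITHM 2**

For $t=1,\dots,T$ do the following.

1. Find an operation $o$ of least cost. If its cost is negative, append $o$ to $\mathcal L$ and put $v^t=v_o$. Otherwise put $v^t=0$.
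2. If $f\cdot(p+v^t)>0$, stop and report that $-p\notin P$.
3. Update the loads and ranks. Refresh each interval, of rank $j\ge0$ say, for which at least one of the following holds:
   - (a) its rank has just risen;
   - (b) it has received at least $\Delta_j$ terms in its current batch;
   - (c) $t$ is a multiple of $\Delta_j^2$.

After step $T$, return $\mathcal L$.

The vector $v^t$ minimizes $f\cdot v$ over $P$. So if $-p\in P$, then $f\cdot(p+v^t)\le0$. A report in Step 2 is therefore correct.

**Lemma 6** If ALGORITHM 2 returns $\mathcal L$, then $\mathrm{disc}\bigl(p+\frac1T\sum_{o\in\mathcal L}v_o\bigr)\le\delta$.

**Proof** For the analysis, refresh every interval once more after step $T$. Fix $K$. The *volume* of a batch is its number of steps times $|p|(K)$, plus the number of terms that $K$ receives in it. The volume bounds $|\beta|$.

By rule (a), the rank of $K$ is the same at the start of every step of a batch. Call it the rank of the batch.

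A batch of rank $j\ge0$ has at most $\Delta_j^2$ steps, by rule (c). Also $|p|(K)\le4H_j/T=4/\Delta_j$, by (R2). The batch has at most $\Delta_j+2\le3\Delta_j$ terms in $K$, by rule (b). So its volume is at most $7\Delta_j$. By (R2) again, the volumes of all batches of rank $j$ sum to at most $4H_j$. These batches therefore contribute at most $28\Delta_jH_j=28T$ to $\sum\beta^2$.

There is at most one batch of rank $-1$, and its volume is at most $Q+3\le2Q$. Consequently
$$\eta|\beta|\le\tfrac12\ \text{ for every batch},\qquad\sum\beta^2\le28T(h+2).$$
In particular, all weights are positive.

A refresh adds $\eta\beta(w_K^+-w_K^-)$ to $w_K^++w_K^-$, and the weights of $K$ are constant during a batch. Let $f^t$ be the price function used at step $t$. Summing over all intervals and batches shows that the total weight changes by exactly
$$\eta\sum_{t=1}^Tf^t\cdot(p+v^t).$$
This is at most 0, since the algorithm did not stop in Step 2. Thus every final weight is at most $2^{L+2}$.

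Let $y=Tp+\sum_tv^t$. The values of the batches of $K$ sum to $y(K)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$L+2\ge\ln w_K^\pm\ge\pm\eta\,y(K)-28\eta^2T(h+2).$$
Hence $|y(K)|\le Q\,(14(L+2)+2(h+2))$ for every dyadic $K$. Any interval is a union of at most $2L$ dyadic ones, so $\mathrm{disc}(y)\le\delta Q^2=\delta T$. ∎

**Lemma 7** For each $j\ge0$, intervals of rank $j$ are refreshed $O(LT/\Delta_j)$ times in all.

**Proof** While it has rank $j$, an interval is refreshed at most once by rule (a). It is refreshed at most $4H_j/\Delta_j=4T/\Delta_j^2$ times by rule (b), and at most $T/\Delta_j^2$ times by rule (c). By (R3), at most $4(L+1)\Delta_j$ intervals ever have rank $j$. ∎

### Finding a Cheapest Operation

Let $\Pi_{h+1}$ be the partition of $[0,2^L)$ into classes. For $0\le j\le h$, obtain $\Pi_j$ from $\Pi_{h+1}$ by repeatedly halving any cell that has rank at least $j$ and more than one element. All cells are dyadic, and $\Pi_j$ refines $\Pi_{j+1}$. We need three properties.

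(P1) Every interval of rank at least $j$ is a union of cells of $\Pi_j$. Indeed, a dyadic interval is either a union of classes or lies within one class. In the second case, every larger dyadic interval containing it within that class has at least its rank, and so is halved.

(P2) $|\Pi_j|\le L+1+4L\Delta_j$, by (R3). Hence $\sum_{i\ge j}|\Pi_i|=\tilde O(\Delta_j)$.

(P3) A cell of $\Pi_{j+1}$ contains at most $4L+1$ cells of $\Pi_j$. Indeed, unless it is a single point, its load is at most $4H_j$. So at most four intervals of each length inside it are halved. By (R2), this remains true while the partitions are being updated after a step.

The *coordinates* of an operation $(a,b)$ are $a$, $b$ and $a+b$. A *face of level $j$* is a nonempty set of the form
$$\{\text{operations }(a,b):\ a\in X,\ b\in Y,\ a+b\in Z\},\qquad X,Y,Z\in\Pi_j.$$

Since $[1,g)$ is a union of classes, the cells $X$ and $Y$ of a face do not meet it. The face thus consists of all integer pairs in $X\times Y$ whose sum lies in $Z\cap[0,C]$. On a face, each coordinate takes an interval of integer values, whose endpoints can be computed in constant time. The coefficients $c_1,c_2,c_3$ are constant on a face.

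Under inclusion, the faces of levels $0,\dots,h+1$ form a tree, once a root is added above level $h+1$. By (P3), every node has $O(L^3)$ children.

Fix an integer $\theta$ and one of the three coordinates. A face is *crossed* if that coordinate takes on it both a value below $\theta$ and a value at least $\theta$.

**Lemma 8** At most $2|\Pi_i|$ faces of level $i$ are crossed. None is crossed if $\theta$ is a boundary between cells of $\Pi_i$.

**Proof** The second statement is immediate. For the first, the values of the coordinate on a crossed face form an interval. So the face contains an operation whose coordinate equals $\theta$. All such operations lie on one line. Along that line the other two coordinates are monotone, so each changes cell fewer than $|\Pi_i|$ times. ∎

**Lemma 9** The tree can be built in time $\tilde O(T)$, and maintained so that:

- a cheapest operation is found in time $\tilde O(1)$;
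- a constant is added to $f$ on an interval of rank $j\ge0$ in time $\tilde O(\Delta_j)$;
- a cell of $\Pi_j$ is halved in time $\tilde O(\Delta_j)$.

**Proof** Each node stores a number, its *tag*. We maintain the invariant that the cost of an operation is the sum of the tags on the path from the root to its leaf. Each node also stores its *minimum*. This is its tag plus the least minimum among its children, or just its tag at a leaf.

*Building.* The cell boundaries of $\Pi_j$, taken in all three coordinates, give $O(|\Pi_j|)$ lines in the $(a,b)$-plane. Distinct faces lie in distinct regions of this arrangement. So there are $O(|\Pi_j|^2)=\tilde O(T)$ faces of level $j$. We list them from the top down, testing $O(L^3)$ possible children of each node. Initially $f=0$, and all tags and minima are zero.

*Searching.* Descend from the root, always moving to a child of least minimum. Return any operation in the leaf reached.

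*Changing a price.* By (P1), adding a constant on an interval of rank $j$ amounts to two changes of the following form: add $\xi$ to $f$ at all locations at least $\theta$, where $\theta$ is a boundary of $\Pi_j$. Treat the three coordinates in turn. For coordinate number $k$, the cost of an operation must rise by $c_k\xi$ if that coordinate is at least $\theta$.

Starting at the root, examine the children of the current node. If the coordinate is at least $\theta$ throughout a child, add $c_k\xi$ to its tag and its minimum. If the child is crossed, treat it recursively. Afterwards, recompute the minimum of the current node.

This preserves the invariant. By Lemma 8, the recursion enters only faces of level greater than $j$, and at most $2|\Pi_i|$ of level $i$. By (P2) and (P3), the time is $\tilde O(\Delta_j)$.

*Halving a cell.* A cell of $\Pi_j$ is halved when its rank rises to $j$. If several are due in one step, larger cells are treated first. Let $\theta$ be the midpoint of the cell. If $j>0$, then $\theta$ is already a boundary of $\Pi_{j-1}$, by (R1). So no face of level $j-1$ is crossed at $\theta$.

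The faces of level $j$ that change are those crossed in some coordinate. Every ancestor of a crossed face is crossed, so we find them by descending from the root through crossed faces. Replace each by its at most eight nonempty parts. The parts inherit its tag and its parent. Distribute its children among the parts, and compute their minima.

No path sum changes, and neither does the minimum of any ancestor. By Lemma 8, (P2) and (P3), the time is $\tilde O(\Delta_j)$. ∎

### Execution Time

Loads, weights and batch data are stored in a binary trie, only for intervals that have received a term or have rank at least 0. All other intervals still have both weights equal to 1. The initial ranks are found by descending from $[0,2^L)$, since an interval has at least the load of each of its halves. By (R3), this takes time $\tilde O(Q)$.

For each stored interval we keep the time of its last refresh, together with the number of terms and the sum of their coefficients in its current batch. The value of a batch is then obtained from one query $p(K)$. We also keep a list of the intervals of each rank, for rule (c). The number $f\cdot p$ is updated at each refresh, using the same query.

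One step changes the loads of at most $3(L+1)$ intervals. So, apart from refreshes and halvings, a step takes time $\tilde O(1)$. In Step 3 we carry out the halvings first and the refreshes afterwards.

For each $j$ there are at most $4L\Delta_j$ halvings in $\Pi_j$, by (R3). There are $O(LT/\Delta_j)$ refreshes of rank $j$, by Lemma 7. By Lemma 9, each of these takes time $\tilde O(\Delta_j)$. Since $\Delta_j^2\le T$, their total cost is $\tilde O(T)$.

There are $h+1=\tilde O(1)$ ranks. Hence ALGORITHM 2 runs in time $\tilde O(T)=\delta^{-2}\,\mathrm{polylog}(C/\delta)$. Together with Lemma 6, this proves Theorem 1. ∎
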